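# Polynomial VASS MDPs with a Clairvoyant Demon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic estimates for Markov decision processes over vector addition systems with states (VASS MDPs) assume a demon who cannot foresee random outcomes. We ask which estimates survive without this assumption. Every probabilistic state receives its own independent infinite tape of outcomes. These tapes, called the seed, are drawn once and shown to the demon. We prove that for every VASS MDP and almost every seed, the worst-case termination, counter and transition complexities each have a growth exponent $D$ that is an integer or infinite. For $k>0$, the function $n^k$ is an upper asymptotic estimate in the ordinary sense if and only if $D\le k$ almost surely. If the VASS MDP is strongly connected, then $D$ is almost surely constant and ordinary strategies attain it. This robustness fails for exponential estimates. We give a four-state VASS MDP that terminates almost surely and has the tight estimate $2^n$, but in which a clairvoyant demon runs forever, for almost every seed and all large inputs.

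## 1 Introduction

**Probabilistic Programs & VASS:** A VASS MDP is a finite Markov decision process whose transitions add integer vectors to a tuple of counters. It stops once a counter is negative. Such systems abstract probabilistic programs with unbounded variables. Branching that the abstraction cannot follow is handed to a demon, who tries to prolong the computation.

**Termination Complexity:** Ajdarów and Kučera [4] measure these systems by *asymptotic estimates*, which are bounds that hold with probability tending to one as the input grows. Ajdarów [2] shows that either every superpolynomial function is an upper estimate of the running time, or $2^{\sqrt n}$ is a lower estimate.

The analysis in [2] uses the pointing decomposition of [4]. It presents a computation as an interleaving of independent Markov chains, with the demon choosing which chain moves next. The upper bounds then come from supermartingales, so they need the demon to choose without seeing ahead. This suggests the following question.

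> *Does a polynomial VASS MDP stay polynomial, with the same degree, if the demon knows the entire future of every chain?*

The question arises whenever the inputs or the schedule of a program may depend on its random seed.

**Our Setting:** Each probabilistic state reads its outcomes from a private infinite tape. Once the tapes are fixed, no randomness is left, and we take the ordinary worst case over all non-deterministic choices. The same tapes serve for all input sizes.

**Example 1.** A token starts in the middle of $\{0,\dots,2n\}$ and must stay in this set. Two counters with sum $2n$ record its position. In each move, the demon flips one of $k$ fair coins, which shifts the token by $\pm1$. Alternatively, it shifts the token by one itself and pays one unit from a budget of $n^3$.

An ordinary demon lasts about $n^4$ moves, because it has to pay about $n$ units every $n^2$ flips. A clairvoyant demon can play an ascent of one coin against a descent of another. It can also hold a coin in reserve just before a useful stretch of its tape. With many coins, one might expect it to get by with far fewer payments. We show that for every fixed $k$ it still lasts only $O(n^4)$ moves in probability.

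**Our Contribution:** Our main result (Theorem 5) covers all VASS MDPs and the termination, counter and transition complexities. For almost every seed, the worst-case complexity has a growth exponent $D\in\mathbb N_0\cup\{\infty\}$, and:

- $n^k$ is an upper asymptotic estimate iff $D\le k$ almost surely;
- every superpolynomial function is an upper asymptotic estimate iff $D<\infty$ almost surely;
- in the strongly connected case, $D$ is almost surely constant, and $n^k$ is a lower asymptotic estimate iff $k\le D$.

Thus foresight invalidates no polynomial upper estimate. The second item also gives a plain meaning to the first case of the dichotomy in [2]: the system runs in polynomial time for almost every seed. In contrast, foresight can destroy exponential estimates and almost-sure termination (Theorem 7).

The main new tool is Lemma 9. It shows that every interleaving of a fixed number of independent random walks, even one chosen with hindsight, oscillates as much as a single walk does, up to a constant factor.

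**Related Work:** For strongly connected VASS, exact polynomial degrees were found by Zuleger [15]. For strongly connected VASS MDPs under ordinary strategies, they are given by Ajdarów [1]. We claim no novelty for those degrees. Our procedure in Section 5.2 is a variant of the procedures in these two papers. It takes local copies of counters from [15] and the idea of resetting random deviations from [1, 2]. We prove the matching lower bound in full, because we need it for unequal initial counters and for exactly the conditions our upper bound uses. Passing degrees from one component to the next follows [3, 4]. The upper bounds in [1, 2, 4] concern only demons without foresight.

One tape per state is the familiar stack representation of a Markov chain [14]. Clairvoyant scheduling of random walks goes back to Coppersmith, Tetali and Winkler [7]. Gács [11] and Basu and Sly [6] showed that foresight can be very powerful in problems of this kind, and Theorem 7 rests on [6]. Schedulers with foresight have also been studied for stochastic automata [10].

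Lemma 8 uses the device of enclosing a multiparameter process in a box, as in Kendall [12] and Dalang and Walsh [9]. For two Brownian motions and arbitrary paths, Dalang and Mountford [8] compute the exact exponent in the analogous statement. The closest result to Lemma 9 that we know is [13, Lemma 3.4], which treats two simple random walks and allows no corrections. The first step of our proof is an energy-increment argument, as in the regularity lemma for words [5].

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The maximum norm is $\|\cdot\|$, and $\vec n$ is the vector with all entries $n$. The *variation* of a sequence $Y$ is $\sum_j|Y_j-Y_{j-1}|$. A function $f$ is *superpolynomial* if for every $k$ we have $f(x)\ge x^k$ for all large $x$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. For random variables $X_n$, we write $X_n\preceq n^k$ if there are $a,\delta>0$ such that
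$$\mathbb P[X_n>\lambda n^k]\le a\lambda^{-\delta}\qquad\text{for all } n,\lambda\ge1 .$$
By the union bound, such estimates can be added and multiplied without any independence assumption. Implicit constants may depend on the VASS MDP and on other fixed data.

### 2.1 VASS Markov Decision Processes

A *VASS MDP* $\mathcal A$ has finite sets $Q$ of states, $C$ of counters, and $T\subseteq Q\times\mathbb Z^C\times Q$ of transitions. The update vector of $t$ is $\mathbf u_t$. The set $Out(p)$ of transitions leaving a state $p$ is non-empty. Each state is *non-deterministic* or *probabilistic*. In the latter case, $P$ is a positive rational distribution on $Out(p)$.

A *configuration* $p\mathbf v\in Q\times\mathbb Z^C$ is *terminal* if $\mathbf v$ has a negative entry. A *computation* follows a path and adds its updates to the counters. A *strategy* $\sigma$ resolves the non-deterministic choices, possibly at random, from the computation so far. It induces a measure $\mathbb P^\sigma_{p\mathbf v}$ on infinite computations.

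An *end component* is a strongly connected subgraph with at least one transition that contains all outgoing transitions of its probabilistic states. The maximal ones are called *MECs* and are pairwise disjoint.

### 2.2 Asymptotic Estimates and Seeds

For an infinite computation, $\mathcal L$ is the index of the first terminal configuration, or $\infty$ if there is none. Further, $\mathcal T[t]$ counts the uses of $t$ in the first $\mathcal L$ steps, and $\mathcal C[c]$ is the supremum of the counter $c$ before termination. Throughout, $\mathcal F$ is one of $\mathcal L$, $\mathcal T[t]$, $\mathcal C[c]$.

**Definition 2** ([2, 4]). A function $f$ is an *upper asymptotic estimate* of $\mathcal F$ if $\mathbb P^\sigma_{p\vec n}[\mathcal F\ge f(n^{1+\varepsilon})]\to0$ for all $\varepsilon>0$, $p$ and $\sigma$. It is a *lower asymptotic estimate* if for every $\varepsilon>0$ there are $p$ and $\sigma$ with $\mathbb P^\sigma_{p\vec n}[\mathcal F\ge f(n^{1-\varepsilon})]\to1$. It is *tight* if it is both.

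**Definition 3.** A *seed* $\omega$ assigns to each probabilistic state $p$ an infinite *tape* $\omega_p$ of elements of $Out(p)$. All entries are drawn independently according to $P$. A sequence of transitions *follows* $\omega$ if, for each probabilistic $p$, its transitions from $Out(p)$ form an initial segment of $\omega_p$. The *clairvoyant complexity* is
$$\mathcal F^\omega(n)=\sup\{\mathcal F(\pi)\mid \pi \text{ starts in some } p\vec n\text{ and follows }\omega\}.$$

The function $\mathcal F^\omega$ is non-decreasing. Running a strategy on a random seed produces the usual measure, since an unread entry is independent of the past. Hence
$$\mathbb P^\sigma_{p\vec n}[\mathcal F\ge a]\le\mathbb P[\mathcal F^\omega(n)\ge a].\tag{1}$$

**Remark 4.** One may also give a state finitely many tapes and let the demon choose among them, as the pointing decomposition suggests. This reduces to Definition 3 by replacing the state with a non-deterministic choice among copies of it.

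However, different states must not share a tape. Suppose the demon chooses between a fair coin with effects $-1,-2$ and a fair coin with effects $+10,-12$ on a single counter. The ordinary running time is linear. If both coins read one visible bit string, the demon gives the bits that mean $+10$ to the second coin and all other bits to the first. For almost every string and all large $n$, it then runs forever.

## 3 Polynomiality under Clairvoyance

**Theorem 5.** *Let $\mathcal A$ be a VASS MDP and $\mathcal F\in\{\mathcal L,\mathcal C[c],\mathcal T[t]\}$. For almost every seed, the limit*
$$D(\omega)=\lim_{n\to\infty}\frac{\log(1+\mathcal F^\omega(n))}{\log n}$$
*exists and belongs to $\mathbb N_0\cup\{\infty\}$. Moreover, for every real $k>0$:*

1. *$n^k$ is an upper asymptotic estimate of $\mathcal F$ iff $D\le k$ almost surely.*
2. *Every superpolynomial function is an upper asymptotic estimate of $\mathcal F$ iff $D<\infty$ almost surely.*
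3. *If $\mathcal A$ is strongly connected, then $D$ is almost surely constant, and $n^k$ is a lower asymptotic estimate of $\mathcal F$ iff $k\le D$. If this constant is finite, then $\mathcal F^\omega(n)\preceq n^D$.*

In [2, Lemma 32] there is a system for which every superpolynomial function is an upper estimate but no polynomial is. By Theorem 5, this happens exactly when $D$ is almost surely finite but not essentially bounded.

Theorem 5 also transfers two known algorithms. By [2, Theorem 5], one can decide in polynomial time whether every superpolynomial function is an upper estimate of $\mathcal L$. By [1, Theorem 6], for strongly connected systems one can, in polynomial time, either compute a tight estimate $n^k$ or establish the lower estimate $2^{\sqrt n}$. We use these results only in the next corollary.

**Corollary 6.** *It is decidable in polynomial time whether $\mathcal L^\omega$ is polynomially bounded for almost every seed. For strongly connected VASS MDPs, $D$ is computable in polynomial time.*

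The restriction to polynomial estimates is essential.

**Theorem 7.** *There is a strongly connected VASS MDP with four states and two counters such that:*

- *every strategy terminates almost surely from every $p\vec n$, and $2^n$ is a tight asymptotic estimate of $\mathcal L$;*
- *for almost every seed, $\mathcal L^\omega(n)=\infty$ for all large $n$.*

To prove Theorem 5, we assign a degree to each counter and transition of a strongly connected system. A clairvoyant demon cannot exceed these degrees (Section 5), and an ordinary demon attains them (Section 6). Section 7 removes strong connectivity. Theorem 7 is proved in Section 8.

## 4 Interleavings of Random Walks

Let $S_1,\dots,S_k$ be independent random walks started at $0$. Each has i.i.d. increments that are bounded, centred and not identically zero. A *schedule* of length $J$ is a sequence $N(0)=\vec0,N(1),\dots,N(J)$ in $\mathbb N_0^k$ in which each step increases one coordinate by one. Its *trace* is
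$$Z_j=\sum_{i=1}^k S_i(N_i(j)).$$
Both lemmas below hold for all schedules simultaneously. Their constants depend only on $k$ and on the laws of the increments.

**Lemma 8.** *There are $a,\delta>0$ such that for all $W,\lambda\ge1$, the following holds with probability at least $1-a\lambda^{-\delta}$. No trace that stays at or above $-W$ ever exceeds $\lambda W$.*

At each scale there is a constant probability that every walk falls deeply before it rises far. No schedule gets past such a scale. The full proof is in Appendix A.1.

**Lemma 9.** *There is $\kappa>0$ such that for all $W\ge1$ and $J\in\mathbb N$, the following holds with probability at least $1-W^2/(\kappa J)$. If $Z$ is a trace of length at least $J$, and $Y$ is a real sequence with $|Z_j-Y_j|\le W$ for all $j$, then $Y$ has variation at least $\kappa J/W$.*

A direct union bound fails, because there are $k^J$ schedules while a fixed trace stays in a strip with probability about $e^{-J/W^2}$. Instead we show that every schedule is nearly piecewise linear at one of a constant number of scales. At that scale, few enough schedules approximate all the others. The full proof is in Appendix A.2.

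## 5 Strongly Connected VASS MDPs

In this section and the next, $\mathcal A$ is strongly connected. We fix *input exponents* $g:C\to\mathbb N\cup\{\infty\}$. The intention is that the counter $c$ starts near $n^{g(c)}$.

### 5.1 Multi-components and Noise

For $\mathbf y\in\mathbb R^T$, put $\mathbf y(p)=\sum_{t\in Out(p)}\mathbf y(t)$ and $\Delta(\mathbf y)=\sum_t\mathbf y(t)\mathbf u_t$. For $B\subseteq Q$, the vector $\mathbf y|_B$ keeps the entries of transitions with source in $B$ and is zero elsewhere. We call $\mathbf y$ a *circulation* if inflow equals outflow at every state. Negative entries are allowed.

The *noise* $\nu(\mathbf y)\in\mathbb R^T$ is defined by
$$\nu(\mathbf y)(t)=\mathbf y(t)-P(t)\,\mathbf y(p)\qquad\text{for $p$ probabilistic and } t\in Out(p),$$
and is zero on all other transitions. It lies in the direct sum of the spaces $E_p$ of zero-sum vectors supported on $Out(p)$. A *multi-component* [2] is a non-negative circulation with zero noise.

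Noise is the link to Section 4. Fix $\mu\in\mathbb R^T$. For a probabilistic state $q$, let $S_q$ be the walk whose $l$-th increment is $\mu(\omega_q(l))-\sum_{t\in Out(q)}P(t)\mu(t)$. Suppose $\mathbf y_j$ counts the transitions in the first $j$ steps of a sequence that follows $\omega$. Then
$$\mu\cdot\nu(\mathbf y_j)=\sum_q S_q(\mathbf y_j(q)).\tag{2}$$
The walk $S_q$ is identically zero iff $\mu$ is orthogonal to $E_q$. After deleting the steps that advance no non-zero walk, the sequence (2) is a trace.

### 5.2 Degrees of Counters and Transitions

We construct sets $T=T_1\supseteq T_2\supseteq\cdots$ and $C=C_1\supseteq C_2\supseteq\cdots$, and put
$$\deg t=\sup\{s\mid t\in T_s\},\qquad \deg c=\sup\{s\mid c\in C_s\}.$$
Each $T_s$ will be the support of a multi-component $\mathbf x_s$. For $\mathbf x_1$, take the stationary transition frequencies of the uniformly random strategy.

An *$r$-block* is the set of states of a connected component of the graph formed by $T_r$. Together with its transitions from $T_r$, it is an end component. For $f\le r$, every $r$-block lies in one $f$-block. The only $1$-block is $Q$.

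A vector $\mathbf y$ is *$(c,r)$-neutral* if $\Delta(\mathbf y|_B)(c)=0$ for every $r$-block $B$. For $0\le h<r$, define the vector space
$$V(r,h)=\{\text{circulations supported on }T_r\text{ that are }(c,r-\deg c)\text{-neutral whenever }\deg c\le h\}.$$
For a vector supported on $T_r$, being $(c,r)$-neutral implies being $(c,f)$-neutral for all $f\le r$. Therefore $V(r+1,h)\subseteq V(r,h)$, and vectors in $V(r,h)$ have zero effect on all counters of degree at most $h$. Clearly $V(r,h)$ also shrinks as $h$ grows.

Suppose the sets are known up to index $s$. Then all degrees below $s$ are known. A probabilistic state $p$ is *$(s+1)$-resettable* if
$$E_p\subseteq\nu\big(V(s+1-i,\,i)\big)\qquad\text{for all integers }1\le i\le s/2 .$$
Informally, the noise of $p$ can then be cancelled, at an affordable cost, on all counters of size at most $n^i$.

Obtain $T_s'$ from $T_s$ by deleting the outgoing transitions of probabilistic states that are not $(s+1)$-resettable. Let $X_{s+1}$ be the cone of multi-components $\mathbf x$ such that

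- $\mathbf x$ is supported on $T_s'$;
- $\mathbf x$ is $(c,s+1-\deg c)$-neutral for every $c\notin C_s$;
- $\Delta(\mathbf x)(c)\ge0$ for every $c\in C_s$ with $g(c)\le s$.

Let $T_{s+1}$ be the union of the supports of the vectors in $X_{s+1}$. Let $C_{s+1}$ consist of those $c\in C_s$ for which $g(c)>s$, or $\Delta(\mathbf x)(c)>0$ for some $\mathbf x\in X_{s+1}$. Note that $\deg c\ge g(c)$.

Summing finitely many vectors of the cone gives $\mathbf x_{s+1}\in X_{s+1}$ with support $T_{s+1}$ and with positive effect on every $c\in C_{s+1}$ that has $g(c)\le s$. Its effect on counters of degree exactly $s$ is zero. Hence, for all $s$,
$$\mathbf x_s\in V(s,s-1),\qquad\text{and}\qquad \Delta(\mathbf x_s)(c)>0\ \text{ if } g(c)<s\le\deg c.\tag{3}$$

A MEC of a larger system may be visited repeatedly, and the demon can use one visit to position the tapes for the next. We therefore state the upper bound for several computations at once. A *$K$-chain* is a sequence of at most $K$ finite computations without terminal configurations. It follows $\omega$ if the concatenation of its steps does.

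**Lemma 10.** *Fix $K$. Let $G_n(c)\geq 0$ be random variables, possibly dependent on the seed, with $G_n(c)\preceq n^{g(c)}$ whenever $g(c)<\infty$. Consider all $K$-chains that follow $\omega$ and whose computations start with counters at most $G_n$. Over these chains,*

- *the supremum of the number of uses of $t$ is $\preceq n^{\deg t}$, if $\deg t<\infty$;*
- *the supremum of the values of $c$ is $\preceq n^{\deg c}$, if $\deg c<\infty$.*

**Lemma 11.** *Fix an integer $k\ge2$, a number $0<\varepsilon<1$ and a state $q$. For large real $n$, consider any configuration $p\mathbf v$ with $\mathbf v(c)\ge n^{\min(g(c),k)}$ for all $c$. There is an ordinary strategy which, w.o.p. and without terminating,*

- *uses each $t$ at least $n^{(1-\varepsilon)\min(\deg t,k)}$ times, and*
- *arrives in $q$ with each counter $c$ at least $n^{(1-\varepsilon)\min(\deg c,k)}$.*

### 5.3 Proof of Lemma 10

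We use induction on the degree. Assume the claim for all degrees below $s$. Let $\mathbf y_j$ count the transitions in the first $j$ steps of a chain. All bounds below are uniform over the chains and over $j$.

Call a linear functional $\phi$ *$(h,e)$-tame* if there are $W_n\preceq n^h$ and $U_n\preceq n^e$ with the following property. For every chain, the sequence $\phi(\mathbf y_j)$ stays within $W_n$ of a sequence that starts at $0$ and has variation at most $U_n$. Linear combinations preserve tameness. We need three examples.

**(a)** Inflow minus outflow at a state is bounded by $K$ in absolute value, so it is $(0,0)$-tame.

**(b)** If $\deg t<s$, then $\mathbf y\mapsto\mathbf y(t)$ is $(0,\deg t)$-tame. This holds by induction, since $\mathbf y_j(t)$ is monotone in $j$.

**(c)** If $\deg c<s$ and $B$ is an $r$-block with $r\le s$, then $\mathbf y\mapsto\Delta(\mathbf y|_B)(c)$ is $(\deg c,\ \deg c+r-1)$-tame.

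To prove (c), cut the chain between its computations, and also before and after every step outside $T_r$. By induction, the number of pieces is $\preceq n^{r-1}$. Within a piece, either all steps have their source in $B$ or none does. So within a piece the functional either changes exactly as $c$ does or stays constant. It therefore moves by at most the largest value of $c$, which is $\preceq n^{\deg c}$. Freezing the functional at the start of each piece gives the required approximating sequence.

**Transitions in $T_s\setminus T_s'$.** Such a transition leaves a state $p$ that is not $(s+1)$-resettable. So there are $1\le i\le s/2$ and a vector $\mu$ that is orthogonal to $\nu(V(s+1-i,i))$ but not to $E_p$.

The functional $\mu\cdot\nu$ vanishes on $V(s+1-i,i)$. It is therefore a linear combination of the functionals that define this space. These are of kind (a), of kind (b) with $\deg t\le s-i$, and of kind (c) with $\deg c\le i$ and $r=s+1-i-\deg c$. Hence $\mu\cdot\nu$ is $(i,s-i)$-tame.

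By (2), this functional yields a trace, and every step from $p$ contributes to its length. Apply Lemma 9 with $W=\lambda n^i$ and $J=\lceil\lambda^3n^s\rceil$. Since $2i\le s$, the lemma fails with probability at most $1/(\kappa\lambda)$. Outside a further event of probability $O(\lambda^{-\delta})$, for some $\delta>0$, the trace stays within $W$ of a sequence of variation at most $\lambda n^{s-i}$.

A trace of length at least $J$ would require variation at least $\kappa\lambda^2n^{s-i}$. This is impossible for $\lambda>1/\kappa$. So the number of steps from $p$ is $\preceq n^s$.

**Transitions in $T_s'\setminus T_{s+1}$ and counters in $C_s\setminus C_{s+1}$.** The functional
$$\psi(\mathbf y)=\sum_{t\in T_s'\setminus T_{s+1}}\mathbf y(t)+\sum_{c\in C_s\setminus C_{s+1}}\Delta(\mathbf y)(c)$$
vanishes on $X_{s+1}$. Farkas' lemma, applied to $-\psi$, gives an identity
$$\psi+\psi'=\mu\cdot\nu+\phi .$$
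Here $\psi'$ is a non-negative combination of the functionals $\mathbf y(t)$ and of the functionals $\Delta(\mathbf y)(c)$ with $c\in C_s$ and $g(c)\le s$. The functional $\phi$ is a linear combination of the equality constraints of $X_{s+1}$ other than $\nu=0$. By (a), (b), (c) and the previous case, $|\phi(\mathbf y_j)|\preceq n^s$.

Counters are non-negative along a chain, so $\Delta(\mathbf y_j)(c)\ge-KG_n(c)$. Every counter occurring in $\psi+\psi'$ has $g(c)\le s$. Thus each summand of $\psi+\psi'$ is bounded below by the negative of a quantity that is $\preceq n^s$. By the identity, so is $\mu\cdot\nu(\mathbf y_j)$.

Lemma 8 with $W=\lambda n^s$, applied to (2), now gives $\mu\cdot\nu(\mathbf y_j)\preceq n^s$. This is trivial if all the walks are zero. Using the identity once more, each summand of $\psi$ is $\preceq n^s$. Finally, the current value of $c$ is at most $\Delta(\mathbf y_j)(c)+KG_n(c)$. This proves the claim for degree $s$. ∎

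## 6 Lower Asymptotic Estimates

We now prove Lemma 11. The strategy consists of *phases*. A phase has two parameters, a fixed integer $s\ge2$ and a large integer $m$. In Sections 6.2 and 6.3, "w.o.p." refers to $m$, and $\tilde O$ hides powers of $\log m$.

Intuitively, a phase executes each $\mathbf x_r$ with $r\le s$ about $m^r$ times, in nested loops. Whenever the random deviations at some level have had time to grow to size $m^i$, they are cancelled on the counters of degree $i$.

### 6.1 Reset Maps

Let $1\le i<\ell/2$. Every probabilistic state in an $\ell$-block is $\ell$-resettable. So there is a linear map
$$R_{\ell,i}:V(\ell,0)\to V(\ell-i,i)\qquad\text{with}\qquad \nu(R_{\ell,i}\mathbf y)=\nu(\mathbf y).$$
We let $R_{\ell,0}$ be the identity.

Both spaces above are closed under restriction to an $(\ell-2i)$-block $F$, because their definitions involve only blocks of level at least $\ell-2i$. Also, $\nu$ commutes with restriction. We may therefore replace $R_{\ell,i}$ by $\mathbf y\mapsto\sum_F(R_{\ell,i}(\mathbf y|_F))|_F$, where $F$ ranges over the $(\ell-2i)$-blocks. After this change, $R_{\ell,i}$ maps vectors supported in such a block to vectors supported in the same block.

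### 6.2 Witness Strategy

Blocks of different levels are treated as distinct, even if they have the same states. Fix a root $p_B$ in each block $B$ of level at most $s$. Put $L=\lceil\log^2m\rceil$ and $w_r=L^{2(s+1-r)}$.

**Tours.** A *plan* for an $r$-block $B$ is a multi-component $\mathbf z$ with
$$\tfrac12w_r\,\mathbf x_r|_B\le\mathbf z\le2w_r\,\mathbf x_r|_B .$$
Its *tour* starts at $p_B$ and leaves each state $q$ by $t$ with probability $\mathbf z(t)/\mathbf z(q)$. In probabilistic states this equals $P(t)$. The tour stops after $\mathbf z(p_B)$ returns to the root, where this number is rounded at random so as to preserve its mean.

The vector $\mathbf z$ is a stationary flow of this irreducible chain. Hence the expected vector of transition counts of the tour is $\mathbf z$. The *error* of the tour is its actual count vector minus $\mathbf z$. The error has mean zero and lies in $V(r,0)$.

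**Rounds.** A *round* of an $r$-block $B$ chooses a plan and performs its tour. Suppose $r<s$. The first time the tour is at the root of an $(r+1)$-block $B'\subseteq B$, it is suspended while $m$ rounds of $B'$ are performed. The steps of these nested rounds are not part of the tour. A phase consists of $m$ rounds of the block $Q$.

If every tour uses all transitions in the support of its plan, then each $r$-block performs $m^r$ rounds. Exactly $m^{r-f}$ of them fall within each round of the $f$-block that contains it.

**Corrections.** Consider an $\ell$-block $B$ with $\ell\le s$, and an integer $1\le i<\ell/2$. Let $F$ be the $(\ell-2i)$-block containing $B$. When a round of $F$ ends, let $\xi$ be the total error of the $m^{2i}$ rounds of $B$ inside it. Issue the *correction*
$$\mathbf d=(R_{\ell,i}-R_{\ell,i-1})\,\xi .$$
This vector lies in $V(\ell-i,i-1)$, is supported in $F$, and has zero noise.

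During the next round of $F$, if there is one, each $(\ell-i)$-block $B'\subseteq F$ performs $m^i$ rounds. Each of these rounds receives the *instalment* $m^{-i}\mathbf d|_{B'}$.

The plan of a round of an $r$-block $B'$ is $w_r\mathbf x_r|_{B'}$ plus its instalments. There are $O(1)$ instalments, and all come from levels $\ell>r$. The sum is a circulation with zero noise, so only the size condition on plans can fail.

The phase *fails* if this condition is violated, or if a tour ends without having used every transition in the support of its plan. After a failure, the pending tours are completed and no new round starts. Rounds that never start have error zero. All decisions depend only on the past.

### 6.3 Analysis of the Strategy

**Lemma 12.** *W.o.p. the phase does not fail, every tour of an $r$-block has length at most $Lw_r$, and any $M$ consecutive rounds of an $r$-block have total error of norm at most $Lw_r\sqrt M$.*

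*Proof.* The transition probabilities of tours are bounded below independently of $m$. So an excursion from the root has a length with uniformly exponential tails. It also uses each given transition of the plan with probability bounded below.

A tour of an $r$-block consists of $\Theta(w_r)$ excursions. It therefore misses a transition with probability $e^{-\Omega(w_r)}$. Moreover, its length divided by $w_r$ has a uniformly bounded exponential moment.

Let $X$ be a coordinate of the error divided by $w_r$. Given the history before the round, $X$ has mean zero and a bounded exponential moment. So for a small constant $\theta>0$, the conditional expectation of $e^{\pm\theta X/\sqrt M}$ is at most $e^{O(1/M)}$. Multiplying over $M$ consecutive rounds of one block shows that the sum exceeds $L\sqrt M$ in absolute value with probability $O(e^{-\theta L})$.

A union bound over polynomially many events gives the bounds on lengths and errors, and shows that no tour misses a transition. Given these bounds, an instalment from level $\ell>r$ has norm $O(Lw_\ell)=O(w_r/L)$. So for large $m$ the size condition always holds. ∎

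**Lemma 13.** *On the event of Lemma 12, the phase uses each $t$ at least $m^{\min(\deg t,s)}$ times. At every moment, its accumulated effect on a counter $c$ is*

- *$\tilde O(m^{\deg c})$, if $\deg c<s$;*
- *$\vartheta\, m^sw_s\,\Delta(\mathbf x_s)(c)+\tilde O(m^{s-1})$, if $\deg c\ge s$. Here $\vartheta\in[0,1]$, and $\vartheta=1$ at the end of the phase.*

*Proof.* For $r\le s$, a transition of $T_r$ is used in each of the $m^r$ rounds of its block. This gives the first claim.

Fix a moment, and let $j_B$ be the number of completed rounds of the block $B$. If an $r$-block $B$ lies in an $f$-block $F$ with $f\le r$, then
$$j_F\,m^{r-f}\le j_B\le(j_F+1)\,m^{r-f}.\tag{4}$$

We use the following observation twice. Let $\mathbf y\in V(r,h)$ and $\deg c\le h$. Suppose that numbers $\alpha_B$, indexed by the $r$-blocks, differ by at most $m^{\deg c}$ within each $(r-\deg c)$-block. Then
$$\sum_B\alpha_B\,\Delta(\mathbf y|_B)(c)=O(\|\mathbf y\|\,m^{\deg c}).\tag{5}$$
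Indeed, by neutrality we may subtract a common value from the $\alpha_B$ within each $(r-\deg c)$-block.

The unfinished tours contribute $\tilde O(1)$. Every completed tour contributes its plan plus its error. We split this total into three parts.

*The basic plans.* Level $r$ contributes $w_r\sum_Bj_B\Delta(\mathbf x_r|_B)(c)$. If $\deg c<r$, this is $\tilde O(m^{\deg c})$ by (3), (4) and (5). In any case it is $\tilde O(m^r)$. For $r=s$, by (4) it equals
$$j_Q\,m^{s-1}w_s\,\Delta(\mathbf x_s)(c)+\tilde O(m^{s-1}).$$
So the basic plans have the effect stated in the lemma, with $\vartheta=j_Q/m$. It remains to bound the other two parts by $\tilde O(m^{\min(\deg c,s-1)})$.

*Corrections in progress.* For each pair $(B,i)$, consider the correction $\mathbf d$ issued after round $j_F$ of $F$, if $j_F\ge1$. Its executed part is $\sum_{B'}\alpha_{B'}m^{-i}\mathbf d|_{B'}$. Here $\alpha_{B'}=j_{B'}-j_Fm^i\in[0,m^i]$ for $B'\subseteq F$, and $\alpha_{B'}=0$ otherwise.

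We have $\|m^{-i}\mathbf d\|=\tilde O(1)$, so the effect is $\tilde O(m^i)$, and $i\le s-1$. If $\deg c<i$, then every $(\ell-i-\deg c)$-block lies inside $F$ or is disjoint from it. In that case (4) and (5) improve the bound to $\tilde O(m^{\deg c})$.

*Errors and earlier corrections.* Fix an $\ell$-block $B$, and let $\Xi(a)$ be the total error of its first $a$ rounds. Put $I=\lceil\ell/2\rceil-1$. For $1\le i\le I$, let $F_i$ be the $(\ell-2i)$-block containing $B$. Define
$$a_0=j_B,\qquad a_i=m^{2i}\max(j_{F_i}-1,0)\quad(1\le i\le I),\qquad a_{I+1}=0 .$$
The corrections issued before round $j_{F_i}$ of $F_i$ have been executed in full. Together with the errors of $B$, they sum to
$$\Xi(a_0)+\sum_{i=1}^{I}(R_{\ell,i}-R_{\ell,i-1})\,\Xi(a_i)=\sum_{i=0}^{I}R_{\ell,i}\big(\Xi(a_i)-\Xi(a_{i+1})\big).$$
By (4), and because $j_B\le m^{\ell}\le m^{2I+2}$, we have $0\le j_B-a_i\le2m^{2i}$ for all $0\le i\le I+1$. By Lemma 12, the $i$-th term on the right therefore has norm $\tilde O(m^{i+1})$.

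This term lies in $V(\ell-i,i)$, so it affects $c$ only if $i+1\le\deg c$. Also $i+1\le\lceil s/2\rceil\le s-1$. The required bound follows. ∎

**Proof of Lemma 11.** For $1\le s\le k$, put
$$m_s=\lceil n^{1-\varepsilon s/(k+1)}\rceil,\qquad e_s(c)=\max\big(\min(g(c),k),\ \min(\deg c,s)\big).$$
The strategy walks at random to the root of $Q$. It then performs the phases $(s,m_s)$ for $s=2,\dots,k$, and finally walks at random to $q$. W.o.p. both walks take at most $\log^2n$ steps, and Lemma 13 applies to all phases.

Before phase $2$, each counter $c$ is at least $m_1^{e_1(c)}$. We show that after phase $s$ it is at least $m_s^{e_s(c)}$.

By Lemma 13 and (3), the counter drops during phase $s$ by at most

- $\tilde O(m_s^{\deg c})$, if $\deg c<s$;
- $\tilde O(m_s^{s-1})$, if $g(c)<s\le\deg c$;
- $\tilde O(m_s^s)$, if $s\le g(c)$.

In each case the exponent is at most $e_{s-1}(c)$. Since $m_{s-1}/m_s=n^{\Omega(1)}$, the counter never loses more than half of its value at the start of the phase.

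In the first and third case, $e_s(c)=e_{s-1}(c)$, and the claim follows. In the second case, $e_s(c)=s$, and the counter gains at least $m_s^s$ by (3).

Finally, $e_k(c)=\min(\deg c,k)$ and $m_k/n^{1-\varepsilon}\to\infty$. The last phase provides the required uses of transitions. ∎

## 7 General VASS MDPs

Let $\mathcal A$ be arbitrary. Call a transition *transient* if it belongs to no MEC. The *itinerary* of a finite path consists of its first state and its sequence of transient steps. An itinerary $\beta$ determines the sequence $M_1,\dots,M_l$ of visits to MECs, in which a MEC may recur.

We call $\beta$ *available* in $\omega$ if its transient steps follow $\omega$. This event has positive probability. It depends only on the tapes of states outside MECs, since a probabilistic state of a MEC has no transient outgoing transition.

**Lemma 14.** *For almost every seed, the paths that follow it have only finitely many itineraries.*

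*Proof.* Almost surely, each tape contains each of its symbols infinitely often. Let $U$ be the set of transitions whose number of uses is unbounded over the paths following $\omega$. On any such path, the other transitions are used at most $K$ times in total, for some $K=K(\omega)$.

A path with more than $K+1$ uses of $t\in U$ contains a cycle through $t$ that lies within $U$. If $t\in U$ leaves a probabilistic state $p$, then arbitrarily long prefixes of $\omega_p$ are read, and so $Out(p)\subseteq U$. Hence the connected components of $U$ are end components, and $U$ contains no transient transition. ∎

Fix an itinerary $\beta$. Put $g_0=\vec1$, and let $g_j$ be the vector of counter degrees of $M_j$ for the input exponents $g_{j-1}$. Then $g_j\ge g_{j-1}$. Define $D_\beta$ as follows.

- For $\mathcal C[c]$, it is $g_l(c)$.
- For $\mathcal T[t]$, it is the largest degree of $t$ in those pairs $(M_j,g_{j-1})$ that contain $t$, or $0$ if there is no such pair.
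- For $\mathcal L$, it is the maximum of the previous value over all $t$.

Consider the finite computations from counters $\vec n$ that have itinerary $\beta$, follow $\omega$, and contain no terminal configuration. Let $\mathcal F^\omega_\beta(n)$ be the supremum over them of the largest value of $c$, the number of uses of $t$, or the length, respectively. It is $0$ if there is no such computation.

**Lemma 15.** *If $D_\beta<\infty$, then $\mathcal F^\omega_\beta(n)\preceq n^{D_\beta}$. For every real $0<a<D_\beta$, there is an ordinary strategy with the following property. Started in the first state of $\beta$ with counters $\vec n$, and conditioned on $\beta$ being available, it achieves $\mathcal F\ge n^a$ w.o.p.*

*Proof.* We show by induction on $j$ that, at the start of each of the first $j$ visits, the counter $c$ is $\preceq n^{g_{j-1}(c)}$ whenever this exponent is finite. For $j=1$, the counters are $n+O(1)$.

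Assume the claim for $j$. Among the first $j$ visits, those to $M_j$ form a $j$-chain that follows the tapes of $M_j$. Lemma 10, with input exponents $g_{j-1}$, bounds the counters and the uses of transitions during visit $j$ by their degrees. The transient steps add only $O(1)$. This completes the induction and proves the upper bound.

For the lower bound, take an integer $k>\max(a,1)$ and a small $\varepsilon>0$. In visit $j$, apply Lemma 11 with $n^{(1-\varepsilon)^{2j-1}}$ in place of $n$. As its target, take the source of the next transient step of $\beta$, or any state if there is none. Then take the transient steps prescribed by $\beta$.

The spare factors $1-\varepsilon$ absorb the effects of the transient steps. Conditioning on availability does not affect the tapes inside MECs. So w.o.p. $\mathcal F\ge n^{(1-\varepsilon)^{2l}\min(D_\beta,k)}$, which is at least $n^a$ for small $\varepsilon$. A single strategy serves for all $n$, because it can read $n$ from the initial configuration. ∎

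**Proof of Theorem 5.** There are countably many itineraries, and each $\mathcal F^\omega_\beta$ is non-decreasing. Apply the Borel–Cantelli lemma to the upper bound of Lemma 15 along powers of two. It shows that, almost surely, $\mathcal F^\omega_\beta(n)\le n^{D_\beta+o(1)}$ for every $\beta$ with $D_\beta<\infty$.

Apply it also to the lower bound, with $a$ rational. It shows that, almost surely, for every available $\beta$ and every $0<a<D_\beta$, we have $\mathcal F^\omega(n)\ge n^a$ for all large $n$.

Now $\mathcal F^\omega(n)\le1+\max_\beta\mathcal F^\omega_\beta(n)$, where $\beta$ ranges over the finitely many itineraries of Lemma 14. All of these are available. So the limit $D(\omega)$ exists and equals the largest of their values $D_\beta$.

*Item 1.* If $D\le k$ almost surely, then $\mathbb P[\mathcal F^\omega(n)\ge n^{k(1+\varepsilon)}]\to0$, and (1) applies. Otherwise $D_\beta>k$ for some $\beta$. For $k<a<D_\beta$, Lemma 15 then gives a strategy that achieves $\mathcal F\ge n^a$ with probability bounded away from zero.

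*Item 2.* Let $D<\infty$ almost surely, and let $f$ be superpolynomial. Then almost surely $\mathcal F^\omega(n)<f(n^{1+\varepsilon})$ for all large $n$, and (1) applies.

Otherwise $D_\beta=\infty$ for some $\beta$, which is available with probability $\rho>0$. Let $k(n)\to\infty$ slowly enough. By Lemma 15, some strategy achieves $\mathcal F\ge n^{2k(n)}$ with probability at least $\rho/2$ for all large $n$. The superpolynomial function $f(x)=x^{k(\lfloor\sqrt x\rfloor)}$ then violates Definition 2 for $\varepsilon=1$.

*Item 3.* There are no transient transitions. So every itinerary is just a state, is always available, and has the same value $D_\beta=D$. Both claims follow from Lemma 15 and (1). ∎

## 8 Exponential VASS MDPs

We use the following theorem of Basu and Sly [6, Theorem 1]. *There is a constant $M$ such that, for independent sequences $(X_i)_{i\in\mathbb Z}$ and $(Y_i)_{i\in\mathbb Z}$ of independent fair bits, almost surely there is $\varphi:\mathbb Z\to\mathbb Z$ with $X_i=Y_{\varphi(i)}$ and $1\le\varphi(i)-\varphi(i-1)\le M$ for all $i$.*

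**Proof of Theorem 7.** The system has counters $x,y$, non-deterministic states $q,r$, and probabilistic states $p_1,p_2$. For $i=1,2$, it has the following transitions.

| Transition | Effect on $(x,y)$ | Probability |
|---|---|---|
| $q\to p_i$ | $(0,0)$ | |
| $p_i\to q$ (a *bad* flip) | $(-1,+1)$ | $1/2$ |
| $p_i\to r$ (a *good* flip) | $(0,0)$ | $1/2$ |
| $r\to r$ | $(+1,-1)$ | |
| $r\to q$ | $(0,0)$ | |

The sum $x+y$ always equals $2n$. So before termination there are $O(n)$ steps between consecutive flips, and $2n+1$ bad flips in a row force termination. Under an ordinary strategy the flips are independent and fair. Hence the expected running time is $O(n^24^n)$. This gives almost-sure termination and, by Markov's inequality, the upper estimate $2^n$.

Now suppose the demon restores $x$ to $n$ after every good flip. Then only a run of $n+1$ bad flips can end the computation. Such a run occurs among the first $2^{n/2}$ flips with probability at most $2^{-n/2}$. So $2^n$ is also a lower estimate.

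For the clairvoyant demon, extend both tapes independently to the non-positive indices. Let $X_i=1$ iff $\omega_{p_1}(i)$ is bad, and let $Y_j=1$ iff $\omega_{p_2}(j)$ is good. With $\varphi$ as above, one of the entries $\omega_{p_1}(i)$ and $\omega_{p_2}(\varphi(i))$ is good for every $i$.

Choose $i_0\ge1$ with $\varphi(i_0)\ge1$. The demon first reads the two tapes up to the positions $i_0$ and $\varphi(i_0)$. Then, for each $i>i_0$ in turn, it reads the second tape up to position $\varphi(i)$, followed by entry $i$ of the first tape.

Each of these later groups has at most $M+1$ flips and contains a good one. So all runs of bad flips have length at most $i_0+\varphi(i_0)+2M$. For every larger $n$, restoring $x$ after each good flip gives a computation that never terminates. ∎

## 9 Conclusion

When each probabilistic state has its own tape, the polynomial upper asymptotic estimates of a VASS MDP describe its worst-case behaviour for almost every fixed seed. In strongly connected systems, a demon who knows the seed attains exactly the same polynomial degree as one who does not. Exponential estimates and almost-sure termination do depend on keeping the seed secret.

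Outside the strongly connected case, foresight can still raise the probability of reaching a given degree, for example by choosing the exit whose coin is favourable. Theorem 5 shows that it cannot raise the limiting probability of exceeding a given degree from zero. We leave open whether one can decide that $\mathcal L^\omega(n)$ is finite for all $n$ and almost every seed. By Theorem 7, this property differs from almost-sure termination.

## A Full Proofs

### A.1 Proof of Lemma 8

Let $b\ge1$ bound the absolute values of the increments, and put $H_r=4^rbW$ for $r\ge0$. Let $\tau_{i,r}$ be the first time at which $S_i$ leaves the interval $(-2kH_r,H_r)$. This time is almost surely finite. Call the scale $r$ *closed* if all $k$ walks leave at the lower end.

At time $\tau_{i,r-1}$, the walk $S_i$ lies in $(-2kH_r,H_r/2]$. Let $\pi$ be the conditional probability that it then leaves the interval of scale $r$ at the lower end. Optional stopping gives
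$$H_r/2\ge(1-\pi)H_r-\pi(2kH_r+b),$$
so $\pi\ge1/(4k+4)$. The walks are independent. Hence, given the earlier scales, each scale $r\ge1$ is closed with probability at least $(4k+4)^{-k}$.

Suppose $r$ is closed. Consider the first step $j$ of a schedule at which $N_i(j)=\tau_{i,r}$ for some $i$. All other walks are then still below $H_r$, so
$$Z_j\le-2kH_r+(k-1)H_r<-W.$$
A trace that stays at or above $-W$ therefore has no such step, and it remains below $kH_r$.

At least $\log_4\lambda-O(1)$ scales satisfy $kH_r\le\lambda W$. The probability that none of them is closed is $O(\lambda^{-\delta})$ for some $\delta>0$. ∎

### A.2 Proof of Lemma 9

We first record two standard facts.

**(F1)** There is $\alpha\in(0,1)$ such that any fixed sum of $\ell$ distinct increments of the walks has absolute value at least $\alpha\sqrt\ell$ with probability at least $\alpha$.

Indeed, the sum has second moment $\Omega(\ell)$ and fourth moment $O(\ell^2)$. Apply the Paley–Zygmund inequality to its square.

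**(F2)** There is a constant $\gamma$ such that, for $\Lambda\le J$, the following holds with probability $1-O(\Lambda/J)$. Let $i\le k$ and $0<u\le\Lambda$. Take any non-overlapping integer intervals in $[0,J]$, each of length at most $u$. Then the fourth powers of the increments of $S_i$ over these intervals sum to at most $\gamma Ju$.

To prove (F2), consider the dyadic intervals of length $2^e\le\Lambda$ in $[0,J]$. Their increments are independent. The sum of the fourth powers of these increments has mean $O(J2^e)$ and variance $O(J2^{3e})$. By Chebyshev's inequality, the sum is $O(J2^e)$ except with probability $O(2^e/J)$. These probabilities add up to $O(\Lambda/J)$.

Every integer interval of length at most $u$ splits into dyadic intervals, with at most two of each length $2^e\le u$. By Minkowski's inequality, the fourth root of the sum in (F2) is at most
$$\sum_{2^e\le u}O\big((J2^e)^{1/4}\big)=O\big((Ju)^{1/4}\big).$$

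**Parameters.** Choose $0<\eta<1/3$, then an integer $R\ge2$, and then an integer $m$, such that
$$\big(4+6k\gamma(4k/\alpha)^4\big)\eta\le\frac\alpha4,\qquad\frac kR\ln\Big(\frac R\eta+2\Big)\le\frac\alpha{16},\qquad m\ge\frac{R^2}{\eta^4}.$$
These constants do not depend on $W$ or $J$. Put $\ell_0=\lceil(8W/\alpha)^2\rceil$ and $\ell_r=R^r\ell_0$ for $r\le m$. Then $\ell_m=O(W^2)$.

If $J<\ell_m$, the lemma is vacuous for small $\kappa$. Otherwise, by decreasing $J$ by at most one half, we may assume that $\ell_m$ divides $J$. It suffices to consider schedules of length exactly $J$. We assume the event of (F2) with $\Lambda=\ell_m$.

**Step 1: every schedule is regular at some scale.** Let $N^r:[0,J]\to\mathbb R^k$ interpolate $N$ linearly between the multiples of $\ell_r$. For $r<m$, call $N$ *$r$-regular* if
$$\sum_{j=1}^{J/\ell_r}\big\|N(j\ell_r)-N^{r+1}(j\ell_r)\big\|\le\eta^2J .$$

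The derivative $\dot N^{r+1}$ is obtained from $\dot N^r$ by averaging over intervals of length $\ell_{r+1}$. This is an orthogonal projection in $L^2$. Therefore
$$\sum_{r<m}\int_0^J\|\dot N^r-\dot N^{r+1}\|_2^2\le\int_0^J\|\dot N^0\|_2^2\le J .$$
By the pigeonhole principle and the Cauchy–Schwarz inequality, some $r<m$ satisfies
$$\int_0^J\|\dot N^r-\dot N^{r+1}\|_2\le J/\sqrt m .$$

The functions $N^r$ and $N^{r+1}$ agree at the multiples of $\ell_{r+1}$. Each interval between two consecutive such multiples accounts for $R$ terms of the sum that defines regularity. Each of these terms is at most the integral of $\|\dot N^r-\dot N^{r+1}\|_2$ over that interval. So the sum is at most $RJ/\sqrt m\le\eta^2J$, and $N$ is $r$-regular.

**Step 2: a small set of representatives.** Fix $r<m$, and write $\ell=\ell_r$ and $M=J/\ell$. Divide the steps into $M$ *segments* of length $\ell$.

Call two $r$-regular schedules equivalent if their vectors $\lfloor N(jR\ell)/(\eta\ell)\rfloor$ agree for all $j\le M/R$. In $R\ell$ steps, each coordinate of $N$ grows by at most $R\ell$. So the number of classes is at most
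$$(R/\eta+2)^{kM/R}\le e^{\alpha M/16}.$$
Choose one representative from each class. This choice does not depend on the walks.

For a fixed schedule, the increments of the trace over the $M$ segments are independent. By (F1) and Chernoff's bound, at least $\alpha M/2$ of them have absolute value at least $\alpha\sqrt\ell$, except with probability $e^{-\alpha M/8}$.

This therefore holds for all representatives, except with probability $e^{-\alpha M/16}=O(W^2/J)$. We assume that it holds for each of the $m$ values of $r$.

**Step 3: transfer to all schedules.** Let $N$ be any schedule. Take $r$ from Step 1, and let $N'$ be the representative of the class of $N$. The interpolations $N^{r+1}$ and $(N')^{r+1}$ are within $\eta\ell$ of each other everywhere.

By regularity, each of the two schedules is within $\eta\ell$ of its own interpolation at all but $\eta M$ multiples of $\ell$. So for all but $4\eta M$ segments, $N$ and $N'$ are within $3\eta\ell$ of each other at both ends of the segment. Call these segments *close*.

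In a close segment, let $I_i$ and $I_i'$ be the time intervals of $S_i$ that are read by $N$ and $N'$. Their symmetric difference consists of at most two intervals. Each has length at most $3\eta\ell$ and is contained in $I_i$ or in $I_i'$. As the segment varies, these short intervals therefore form $2k$ families of non-overlapping intervals, two for each walk.

Suppose the increments of the two traces over a close segment differ by more than $\alpha\sqrt\ell/2$. Then one of its at most $2k$ short intervals carries an increment of absolute value greater than $\alpha\sqrt\ell/(4k)$. By (F2), the number of such segments is at most
$$\frac{2k\cdot\gamma J\cdot3\eta\ell}{\big(\alpha\sqrt\ell/(4k)\big)^4}=6k\gamma(4k/\alpha)^4\,\eta M .$$

By the choice of $\eta$, we have discarded at most $\alpha M/4$ segments in total. So the trace of $N$ changes by at least $\alpha\sqrt\ell/2\ge4W$ over each of at least $\alpha M/4$ segments. A sequence $Y$ within $W$ of this trace changes by at least $2W$ over each of them. Its variation is thus at least
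$$\frac{\alpha MW}2\ge\frac{\alpha JW}{2\ell_m}=\Omega(J/W).$$
All exceptional events together have probability $O(W^2/J)$. The lemma follows for a sufficiently small $\kappa$. ∎
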